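# Label-Only Membership Inference Is Unavoidable Even Without a Generalization Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

We give one label-only membership inference attack (MIA) that succeeds against every learning algorithm, on every classification task whose signal is spread thinly enough over many features. With high probability the attack reports no non-member. The members it reports suffice to train a classifier almost as accurate as the target. The number of queries is polynomial in the size of the data set, and the target may be randomized or may adapt to the queries it has seen.

For high-dimensional Gaussian mixtures we determine the trade-off exactly: a model whose accuracy takes $m$ examples to reach exposes $(1-o(1))m$ training records, and need not expose more. A model of optimal accuracy therefore exposes almost all of its training set, however small its generalization gap. For these mixtures the same recall is attained by an attacker who holds no data except the record under test.

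---

Organizations that train models on personal records often publish only a prediction interface. It is tempting to believe that such an interface is safe if it returns bare labels and the model does not overfit.

Bentley, Gibney, Hoppenworth and Jha (2020) quantified one side of this belief. A gap $g$ between training and testing accuracy yields an attack of accuracy $(1+g)/2$ when half of the records are members. This is optimal for an attacker limited to such summary statistics, and it is often close to the accuracy of far more elaborate attacks.

A defender needs to know the other side. Once the gap is closed, is the remaining leakage a defect of particular training methods, or is it the price of accuracy? This paper shows that on a broad class of high-dimensional tasks it is the price of accuracy. The number of exposed records is governed by the model's *testing accuracy*, and the gap plays no role.

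### Related Work

Shokri et al. (2017) introduced attacks based on shadow models. Yeom et al. (2018) related attack advantage to overfitting, and built learners that generalize while leaking on purpose. Choquette-Choo et al. (2021) and Li and Zhang (2021) found experimentally that labels of perturbed inputs reveal more than the gap does. Smorodinsky, Vardi and Safran (2024) prove that certain trained shallow networks can be attacked. Each of these results concerns particular learners, so a better defense is not excluded.

Attacks that defeat *every* accurate algorithm come from fingerprinting codes (Bun, Ullman and Vadhan 2014; Dwork et al. 2015; Steinke and Ullman 2015). In stochastic convex optimization, Attias et al. (2024) and Voitovych et al. (2025) trace a number of records proportional to the sample complexity. These attacks read a released vector, or receive accurate answers to queries of their own choosing. A classifier offers neither, since it may answer arbitrarily on inputs that do not come from the population. For classes of small VC dimension, Voitovych et al. show that few records need be traceable. Our tasks have dimension larger than the sample size.

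The closest work on classification concerns memorization. Brown et al. (2021) and Feldman, Kornowski and Lyu (2025) prove, for high-dimensional mixtures similar to ours, that every accurate model contains much information about its training data. Related lower bounds appear in arXiv:2612.46744. A bound on mutual information does not say that an attacker can reach the information through queries, and the black-box attacks of Brown et al. are experiments on specific models. To our knowledge, no earlier label-only attack was proved to identify almost all training records of every optimally accurate learner.

Several ingredients are borrowed:

- Walking through hybrid distributions and accusing the index at which performance jumps is the method of black-box traitor tracing (Chor, Fiat and Naor 1994; Boneh, Sahai and Waters 2006). Here a statistical property of the task takes the place of encryption.
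- Replacing the population by its posterior is used in adaptive data analysis by Jung et al. (2020).
- Theorem 4 uses the exponential mechanism of McSherry and Talwar (2007).
- The gradient bound in Lemma 4 is familiar from randomized smoothing (Salman et al. 2019).

### Results

The main result is the Synthetic Gap Attack (SGA) of Algorithm 1. Its analysis involves one parameter of the task, the *drift* $\omega$. This measures how far one new record can move the predicted value of a statistic that was chosen without seeing that record. Let $N$ be the size of the data set.

- **Every learner is vulnerable (Theorem 1).** If $\omega\ll N^{-3/2}$, SGA reports only members, and those members account for the target's testing accuracy. Gaussian mixtures and naive Bayes models with many weak features satisfy this condition.
- **The count is exact (Theorem 2).** On Gaussian mixtures, SGA attains the best recall that any attack, even a white-box one, can guarantee at a vanishing false positive rate.
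- **Monitoring the queries does not help (Theorem 3).** Under a stronger polynomial condition, the guarantee holds against targets that adapt to the attack.
- **The threshold is $1/N$ (Theorem 4).** With unlimited queries, $\omega\ll1/(N\log N)$ suffices. At $\omega=O(1/N)$ the conclusion can fail.
- **No data is needed (Theorem 5).** On Gaussian mixtures of dimension $d\gg N$, the optimal recall is approached with $O(d)$ non-adaptive queries made from random noise.

## Background

### Attack Setting

A *task* is a prior distribution $\Pi$ over populations. A population is a distribution over records $z=(x,y)$ with finitely many possible labels $y$. One population is drawn from $\Pi$, and the data set $z_1,\dots,z_N$ is drawn from it independently. The set $S\subseteq[N]$ of *members* is chosen independently of all this.

The learner knows $\Pi$, sees the members $z_S$, and has unlimited computing power. It sets up a target $M$ with an internal state. On a query $x$, the target returns a label, possibly at random, and may update its state. The target is *fixed* if its state never changes, and *stateful* otherwise. Regularization, distillation, noisy training, noisy answers and obfuscation all produce fixed targets.

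As in Bentley et al., the attacker holds all $N$ labeled records and sees predicted labels. Our attacker also knows $\Pi$ and may query inputs outside the data set. It does not know the population, the set $S$, or the learner. Theorem 5 removes the need for the data set.

### Assessment and Previous MIAs

The *recall* of an attack is the expected fraction of members that it reports. Its *false positive rate* is the expected fraction of non-members that it reports.

The *testing accuracy* $p_1$ is the probability that the target correctly labels a new record from the population. For a stateful target, the new record is submitted in place of a uniformly random query of the attack. We thus assume that the service must keep serving genuine users, and can tell them from the attacker only by their queries. All probabilities include the draw from $\Pi$.

Our baseline is the Bayesian Take-the-Typical Attack (BTTA) of Bentley et al. When half of the records are members and $g>0$, it reports the correctly classified records. Its accuracy is $(1+g)/2$, where $g\le1-p_1$.

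## Synthetic Gap Attack (SGA)

BTTA compares the target's accuracy on two sets of real records. SGA compares its accuracy on two streams of synthetic records, one generated with a candidate record and one without. We use the following notation.

- For $T\subseteq[N]$, $P_T$ is the conditional distribution of a new record given $z_T$. The attacker can sample from it.
- A *score* is a function $\varphi$ from records to $[0,1]$, and $P_T\varphi$ is its mean under $P_T$.
- The score of a classifier $h$ is $\varphi_h(x,y)=\Pr[h(x)=y]$. The score of the target in its state just before query $t$ is $\varphi_t$.
- The Bayes classifier $h_T$ maximizes $P_T\varphi_h$. It depends only on $z_T$, and the maximum is denoted $V(T)$.

The **drift** of the task is the least $\omega$ with the following property. Take any $i$, and any randomized rule that reads the records other than $z_i$ and selects a set $T\subseteq[N]\setminus\{i\}$ and a score $\varphi$. Then

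$$
\mathbb E\exp\!\left(\frac{(P_{T\cup\{i\}}\varphi-P_T\varphi)^2}{\omega^2}\right)\le2. \tag{1}
$$

Small drift does not make a record uninformative. A record may change $P_T$ substantially, provided that the direction of the change cannot be guessed without seeing the record.

For $\eta,\delta\in(0,1)$ put

$$
\tau=\frac\eta N,\qquad R=\Big\lceil\frac N\eta\Big\rceil,\qquad b=\Big\lceil\frac{35(N+1)}{\tau^2}\ln\frac{2R(N+1)}\delta\Big\rceil .
$$

**Algorithm 1: Synthetic Gap Attack (SGA)**

**Input:** target $M$, records $z_1,\dots,z_N$, parameters $\eta,\delta$.

1. Set $B=\emptyset$.
2. For each phase $r=1,\dots,R$:
   - Put $B_r=B$ and $T_k=B_r\cup\{1,\dots,k\}$ for $k=0,\dots,N$.
   - Repeat $b$ times: choose $k\in\{0,\dots,N\}$ uniformly, draw $(x,y)\sim P_{T_k}$, and query $x$. Count a success for $k$ if the answer is $y$.
   - Let $\hat A_k$ be $(N+1)/b$ times the number of successes for $k$ in this phase.
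   - Add to $B$ every $k\ge1$ with $\hat A_k-\hat A_{k-1}>\tau$.
3. Report the records in $B$ as members.

The attack makes $Q=Rb=O(N^4\eta^{-3}\log(2N/\eta\delta))$ queries, whatever the dimension of the records. Within a phase, let $A_k$ be the average of $P_{T_k}\varphi_t$ over the $b$ times $t$ of that phase.

**Lemma 1.** *For every task and every target, with probability at least $1-\delta$ we have $|\hat A_k-A_k|\le\tau/4$ for all $k$ in all phases.*

*Proof.* Fix a phase and $k$. Let $X_t$ be $N+1$ times the indicator that query $t$ is a success for $k$, minus $P_{T_k}\varphi_t$. The target sees only $x$. Hence, given the data set, the past and the target's state, $X_t$ has mean zero and variance at most $N+1$. Also $|X_t|\le N+1$.

Freedman's (1975) inequality says that martingale differences bounded by $c$, with total conditional variance at most $v$, have a sum exceeding $u$ in absolute value with probability at most $2\exp(-u^2/(2v+2cu/3))$. Taking $u=b\tau/4$ gives the bound $2\exp(-b\tau^2/(35(N+1)))$. A union bound over the $R(N+1)$ choices finishes the proof. ∎

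Let $B^*$ be the set among $B_1,\dots,B_R$ with the largest value of $V$. It is a subset of the reported set $B$. The next lemma needs no assumption on the task.

**Lemma 2.** *For every task and every target, $\mathbb E\,V(B^*)\ge p_1-\tfrac52\eta-\delta$.*

*Proof.* Given the data set, the population is independent of the learner's choices and of the entire interaction. A new record therefore has conditional distribution $P_{[N]}$. Since $T_N=[N]$, the average of $A_N$ over the phases has expectation $p_1$.

Assume the event of Lemma 1, and consider a phase in which $B$ does not grow. For $k\in B_r$ we have $A_k=A_{k-1}$. For every other $k$ we have $\hat A_k-\hat A_{k-1}\le\tau$, and so $A_k-A_{k-1}\le3\tau/2$. No classifier has accuracy above $V(B_r)$ under $P_{B_r}$. Therefore

$$
A_N\le A_0+\tfrac32\eta\le V(B_r)+\tfrac32\eta\le V(B^*)+\tfrac32\eta .
$$

The set $B$ grows in at most $N\le\eta R$ phases. Thus the average of $A_N$ over all phases is at most $V(B^*)+\frac52\eta$. Outside the event of Lemma 1 this average is at most 1. Taking expectations gives the claim. ∎

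It remains to show that non-members cause no jumps, and that $V(B^*)$ reflects real accuracy although $B^*$ was selected from the data. Both follow from the condition

$$
\omega\le\frac{\eta}{2N\sqrt{2N+\ln(1/\delta)}}. \tag{2}
$$

**Lemma 3.** *Assume (2). Each of the following holds with probability at least $1-\delta$.*

*(a) If the target is fixed, with score $\varphi$, then $|P_{T\cup\{i\}}\varphi-P_T\varphi|\le\tau/2$ for all $i\notin S$ and all $T\not\ni i$.*

*(b) $P_{[N]}\varphi_{h_W}\ge V(W)-\eta/2$ for all $W\subseteq[N]$.*

*Proof.* By (1), (2) and Markov's inequality, any one rule that does not read $z_i$ gives a difference above $\tau/2$ in absolute value with probability at most

$$
2e^{-\tau^2/4\omega^2}\le2\delta e^{-2N}.
$$

So any $N2^{N-1}$ such rules all give differences of at most $\tau/2$, except with probability $\delta$.

For (a), condition on $S$. The target was built without reading $z_i$, so each pair $(i,T)$ defines such a rule.

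For (b), use for each $W$ and each $i\notin W$ the rule with $T=W\cup\{1,\dots,i-1\}$ and $\varphi=\varphi_{h_W}$. For fixed $W$ these differences sum to $P_{[N]}\varphi_{h_W}-V(W)$. ∎

**Theorem 1.** *Suppose that the task satisfies (2). For every learner that produces a fixed target with testing accuracy $p_1$:*

*(a) with probability at least $1-2\delta$, every record reported by SGA is a member;*

*(b) the classifier $h_{B^*}$, which is trained only on reported records, has testing accuracy at least $p_1-3\eta-2\delta$.*

*Proof.* On the events of Lemmas 1 and 3(a), every non-member $i$ has $\hat A_i-\hat A_{i-1}\le\tau/2+2\cdot\tau/4=\tau$ in every phase. This proves (a).

The testing accuracy of $h_{B^*}$ is $\mathbb E\,P_{[N]}\varphi_{h_{B^*}}$. By Lemma 3(b) it is at least $\mathbb E\,V(B^*)-\eta/2-\delta$. Lemma 2 now gives (b). ∎

In other words, the records that stay hidden are records the learner could have done without.

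### Metrics: Exact Bounds on MIA Vulnerability

Two standard families have small drift. The calculations are Claims 1 and 2 of Appendix A. Throughout, $C$ denotes an absolute constant.

**Naive Bayes tasks.** The label is uniform over a finite set. Given the label $y$, the $d$ features are independent, and feature $j$ has distribution $p_{y,j}$ on a finite alphabet. The $p_{y,j}$ have arbitrary independent priors, subject to $1-s\le p_{y,j}/\pi_j\le1+s$ for fixed distributions $\pi_j$ and some $s\le1/4$. Then

$$
\omega\le Cs^2(1+Ns^2\sqrt d).
$$

If the total signal $ds^4$ stays bounded as $d$ grows, then $\omega=O(N/\sqrt d)$. So (2) holds once $d$ exceeds a polynomial in $N$.

**Gaussian tasks.** Draw $\mu\sim\mathcal N(0,\sigma^2I_d)$. A record has a uniform label $y\in\{\pm1\}$ and an input $x\sim\mathcal N(y\mu,I_d)$. If $N\le d$ and $N\sigma^2\le1$, then

$$
\omega\le C\sigma^2(1+\sigma^2\sqrt{Nd}).
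$$

For Gaussian tasks we can count the exposed records exactly. In the **Gaussian regime**, $N=2n$, the set $S$ is a uniformly random set of size $n$, $d/n\to\infty$, and $\sigma^2=\gamma_*/\sqrt{nd}$ for a constant $\gamma_*>0$.

Let $\Phi$ be the standard normal distribution function. By Claim 3, the best accuracy attainable from $k$ examples is $\Phi(\gamma_*\sqrt{k/n})+o(1)$. Thus accuracy $\Phi(\gamma)$ takes about $(\gamma/\gamma_*)^2n$ examples, and the optimal accuracy is $\Phi(\gamma_*)+o(1)$.

**Theorem 2.** *In the Gaussian regime, let $n\to\infty$ and $d/n^2\to\infty$, and fix $0<\gamma\le\gamma_*$.*

*(a) Against every fixed target with $p_1\ge\Phi(\gamma)-o(1)$, SGA has recall at least $(\gamma/\gamma_*)^2-o(1)$. With probability $1-o(1)$ it reports no non-member.*

*(b) There is a learner with $p_1\ge\Phi(\gamma)-o(1)$ against which every attack, even one given the entire model, has recall at most $(\gamma/\gamma_*)^2+o(1)$ plus its false positive rate.*

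*Proof.* (a) Here $\omega=O(1/\sqrt{nd})$, so (2) holds if $\eta$ and $\delta$ tend to zero slowly enough. Lemma 2, Claim 3(b) and the concavity of $k\mapsto\Phi(\gamma_*\sqrt{k/n})$ give

$$
\Phi(\gamma)-o(1)\le\mathbb E\,V(B^*)\le\Phi\Big(\gamma_*\sqrt{\mathbb E|B^*|/n}\Big)+o(1).
$$

Hence $\mathbb E|B|\ge((\gamma/\gamma_*)^2-o(1))n$. By Theorem 1(a), $B\subseteq S$ with probability $1-o(1)$.

(b) Keep a uniformly random set $W\subseteq S$ of size $\lceil(\gamma/\gamma_*)^2n\rceil$ and release $h_W$. Claim 3(c) gives the accuracy. Given the data set and $W$, the remaining members form a uniformly random subset of $[N]\setminus W$ of size $n-|W|$. They are therefore reported at the same rate as non-members. ∎

### Comparison of SGA to BTTA

Table 1 lists the limits given by Theorem 2 for $\gamma_*=4$. As the model improves, BTTA approaches random guessing while SGA approaches perfect identification. This is consistent with the optimality theorem of Bentley et al., whose attacker learns only whether the candidate itself is classified correctly.

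| $\gamma$ | Testing error | BTTA accuracy, at most | SGA recall, at least | SGA accuracy, at least |
|---|---|---|---|---|
| 2 | $2.3\times10^{-2}$ | 0.5114 | 0.25 | 0.625 |
| 3 | $1.3\times10^{-3}$ | 0.5007 | 0.56 | 0.781 |
| 4 | $3.2\times10^{-5}$ | 0.50002 | 1 | 1 |

*Table 1: Limiting guarantees. Each row holds for every learner with the stated testing error.*

## Expanding the Attack Beyond the Basic Setting

### Stateful Targets

A stateful target may study the queries and change its behavior. Lemmas 1 and 2 already allow this. The new danger is that it learns about non-members from the synthetic records. Put

$$
J=\max_i\ \mathbb E\max_{T\not\ni i}\mathrm{KL}(P_{T\cup\{i\}}\,\|\,P_T).
$$

Appendix A shows that $J\le Cds^4$ for naive Bayes tasks and $J\le Cd\sigma^4$ for Gaussian tasks.

**Theorem 3.** *Suppose that (2) holds and that $\omega^2\le\delta\tau^2/(4NQ(J+1))$. Then both conclusions of Theorem 1 hold for every stateful target. In particular, Theorem 2(a) holds for stateful targets when $d/(n^6\log n)\to\infty$.*

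*Proof.* The proof of conclusion (b) did not use that the target is fixed. For (a), condition on $S$ and fix $i\notin S$. For a query $t$ in phase $r$, put $T(t)=(B_r\cup\{1,\dots,i-1\})\setminus\{i\}$. Define

$$
D=\max_{t\le Q}\big(P_{T(t)\cup\{i\}}\varphi_t-P_{T(t)}\varphi_t\big)^2 .
$$

Consider a modified experiment in which every synthetic record is drawn from $P_{T_k\setminus\{i\}}$ instead of $P_{T_k}$. In it, the interaction never reads $z_i$. Each pair $(T(t),\varphi_t)$ is then the output of a rule as in (1), so $\mathbb E_{\rm mod}\,e^{D/\omega^2}\le2Q$.

The two experiments differ only in the conditional laws of the $Q$ synthetic records. By the chain rule, the divergence of the real experiment from the modified one is at most $QJ$. The variational inequality $\mathbb E_PF\le\mathrm{KL}(P\|P')+\ln\mathbb E_{P'}e^F$ gives

$$
\mathbb E_{\rm real}D\le\omega^2(QJ+\ln2Q)\le\omega^2Q(J+1).
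$$

By Markov's inequality, $D>\tau^2/4$ has probability at most $\delta/N$. Otherwise $A_i-A_{i-1}\le\tau/2$ in every phase. A union bound over $i$, together with Lemma 1, proves (a).

In the Gaussian regime, $\omega^2=O(1/(nd))$ and $J=O(1)$. For fixed $\eta$ and $\delta$ we have $NQ/\tau^2=O(n^7\log n)$. The hypothesis therefore holds when $\eta$ and $\delta$ tend to zero slowly enough, and the proof of Theorem 2(a) applies. ∎

### The Threshold for the Drift

With enough queries, an attacker can measure all $2^N$ accuracies $P_T\varphi$ of a fixed target to any precision. Given these numbers, a weaker condition than (2) suffices.

**Theorem 4.** *Let the target be fixed, with score $\varphi$, and let $0<\xi<1$. Report a set $B$ drawn with probability proportional to*

$$
w(B)=\xi^{|B|}\exp(P_B\varphi/\omega).
$$

*Then each non-member is reported with probability at most $3\xi$, and $\mathbb E\,V(B)\ge p_1-\omega N\ln(2/\xi)$.*

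*Proof.* Fix $i\notin S$. Draw $T$ from the subsets of $[N]\setminus\{i\}$ with probability proportional to $w(T)$. This does not read $z_i$. Dropping the sets that contain $i$ from the normalizing constant gives

$$
\Pr[i\in B]\le\xi\,\mathbb E\exp\big((P_{T\cup\{i\}}\varphi-P_T\varphi)/\omega\big)\le2e^{1/4}\xi\le3\xi .
$$

The second step uses $u\le u^2+\frac14$ and (1).

Now condition on the data set and the target. The quantity $\ln\sum_Tw(T)$ equals $\mathbb E\ln w(B)$ plus the entropy of $B$. It is therefore at most $\mathbb E\,P_B\varphi/\omega+N\ln2$. It is also at least $\ln w([N])=P_{[N]}\varphi/\omega-N\ln(1/\xi)$. Compare these bounds, use $V(B)\ge P_B\varphi$, and take expectations. ∎

Taking $\xi=N^{-2}$ shows that $\omega=o(1/(N\log N))$ is enough. This is optimal up to the logarithm, as the following example shows.

Take the Gaussian task with $d=N$ and $\sigma^2=1/N$, so that $\omega=O(1/N)$. Let $S$ be a random half of the records. The learner clips each $y_ix_i$ to norm $2\sqrt d$, sums over $S$, and adds $\mathcal N(0,dI_d)$ noise. It classifies by the sign of the inner product with the resulting vector $\theta$.

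With probability $1-o(1)$ nothing is clipped. Without clipping, $\theta\sim\mathcal N(\frac N2\mu,\frac{3N}2I_d)$ given $\mu$, and $\|\mu\|\to1$. So the testing accuracy tends to $\Phi(1/\sqrt7)$. By Claim 3(a), a set $B$ with $\mathbb E\,V(B)$ this large must have $\mathbb E|B|=\Omega(N)$.

However, exchanging one member moves the clipped sum by at most four standard deviations of the noise. By the Neyman–Pearson lemma, an attack with false positive rate $\alpha$ has recall at most $\Phi(\Phi^{-1}(\alpha)+4)$. This vanishes with $\alpha$.

### An Attacker with No Data

Finally, consider an attacker who holds only the record under test. Below, $G$ and $G'$ are independent standard Gaussian vectors in $\mathbb R^d$.

**Lemma 4.** *Let $\Gamma\ge1$ and $0<\varepsilon<1$. Let $\psi:\mathbb R^d\to[0,1]$ satisfy $\mathbb E\psi(G)=1/2$, and suppose that a query at $u$ returns a random bit with mean $\psi(u)$. There is a non-adaptive algorithm that makes $d\,e^{O(\Gamma^3/\varepsilon)}$ queries and outputs a list of $e^{O(\Gamma^3/\varepsilon)}$ unit vectors, closed under negation, with the following property. For each $a$ with $\|a\|\le\Gamma$, with probability at least $1-\varepsilon$ some listed $w$ satisfies*

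$$
\langle w,a\rangle\ge\Phi^{-1}\big(\mathbb E\psi(a+G)\big)-\varepsilon .
$$

*Proof.* Put $s=\varepsilon/(4\Gamma)$, $\kappa=\varepsilon\Phi'(\Gamma)/8$, and $H(u)=\mathbb E\psi(u+\sqrt{1-s}\,G)$. The algorithm draws

$$
L=\big\lceil(\Gamma/\kappa)^2e^{\Gamma^2/s}\ln(2/\varepsilon)\big\rceil
$$

independent centers $u\sim\mathcal N(0,sI)$. At each center it estimates

$$
\nabla H(u)=\mathbb E\big[\psi(u+\sqrt{1-s}\,G)\,G\big]/\sqrt{1-s}
$$

by a sample mean. It lists the normalized estimate and its negative, using an arbitrary unit vector if the estimate is zero.

Let $I(p)=\Phi'(\Phi^{-1}(p))$, which is concave. Among $[0,1]$-valued functions with a given Gaussian mean, a halfspace maximizes the correlation with a linear form. Hence

$$
\sqrt{1-s}\,\|\nabla H(u)\|\le I(H(u)). \tag{3}
$$

For $\rho\in[0,1]$ put $u_\rho=\rho a+\sqrt s\,G'$ and $f(\rho)=\mathbb EH(u_\rho)=\mathbb E\psi(\rho a+G)$. Inequality (3) with $s=0$ shows that $\Phi^{-1}\circ f$ is $\Gamma$-Lipschitz. It vanishes at 0, so it is bounded by $\Gamma$ in absolute value.

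Let $\beta=\Phi^{-1}(f(1))$. The list is closed under negation, so we may assume $\beta>\varepsilon$. The mean value theorem gives a $\rho$ with

$$
\mathbb E\langle\nabla H(u_\rho),a\rangle=f'(\rho)=\beta I(f(\rho)).
$$

By (3) and concavity, $\sqrt{1-s}\,\mathbb E\|\nabla H(u_\rho)\|\le I(f(\rho))$. Set $\beta'=\sqrt{1-s}\,(\beta-\varepsilon/4)$, which is at least $\beta-\varepsilon/2$. Then

$$
\mathbb E\big[\langle\nabla H(u_\rho),a\rangle-\beta'\|\nabla H(u_\rho)\|\big]\ge\tfrac\varepsilon4I(f(\rho))\ge2\kappa .
$$

Call $u$ *good* if $\langle\nabla H(u),a\rangle-\beta'\|\nabla H(u)\|\ge\kappa$. By (3) this expression never exceeds $\Gamma$, so $u_\rho$ is good with probability at least $\kappa/\Gamma$.

The density of $u_\rho$ with respect to $\mathcal N(0,sI)$ has second moment at most $e^{\Gamma^2/s}$. By Cauchy–Schwarz, each center is good with probability at least $(\kappa/\Gamma)^2e^{-\Gamma^2/s}$. So some center is good, except with probability $\varepsilon/2$.

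At the first good center, $\|\nabla H\|\ge\kappa/\Gamma$, and the normalized gradient has inner product at least $\beta'$ with $a$. A mean of $k$ samples has expected squared error at most $2d/k$. Take $k=\lceil64d\,\Gamma^4/(\varepsilon^3\kappa^2)\rceil$. The error is then at most $\varepsilon\kappa/(4\Gamma^2)$, except with probability $\varepsilon/2$. An error of this size moves the normalized gradient by at most $\varepsilon/(2\Gamma)$, and so moves its inner product with $a$ by at most $\varepsilon/2$. ∎

**Theorem 5.** *In the Gaussian regime, where $n$ may be bounded, fix $0<\gamma\le\gamma_*$ and $\zeta>0$. There is an attack that knows only $n$, $d$ and $\sigma$, makes $O(d)$ non-adaptive label queries, and computes a list of $O(1)$ unit vectors. The implied constants depend on $\gamma_*$ and $\zeta$. Against every fixed target with $p_1\ge\Phi(\gamma)-o(1)$:*

*(a) the largest cosine between a listed vector and $\sum_{i\in S}y_ix_i$ has expectation at least $\gamma/\gamma_*-\zeta-o(1)$;*

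*(b) reporting $(x,y)$ whenever some listed $w$ has $\langle w,yx\rangle>(d/n)^{1/4}$ gives false positive rate $o(1)$ and recall at least $(\gamma/\gamma_*)^2-2\zeta-o(1)$.*

*Proof.* Under $P_S$, the label is uniform and independent of $yx\sim\mathcal N(m_S,v_SI)$, in the notation of Appendix A. The attacker knows $v_S$. Let $\psi(u)$ be the probability, over a uniform $y$, that the target answers $y$ on the input $y\sqrt{v_S}\,u$. Since $yG$ is independent of $y$, we have $\mathbb E\psi(G)=1/2$.

Put $a=m_S/\sqrt{v_S}$. This is a positive multiple of $\sum_{i\in S}y_ix_i$, and $\|a\|\to\gamma_*$ in probability by Claim 3(c). Given $z_S$ and the target, the testing accuracy is $\mathbb E\psi(a+G)$.

(a) Apply Lemma 4 with $\Gamma=\gamma_*+1$, and let $c\ge0$ be the largest cosine. With probability at least $1-\varepsilon-o(1)$, the conditional testing accuracy is at most $\Phi(c\|a\|+\varepsilon)$. Since $\Phi$ is concave on $[0,\infty)$,

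$$
\Phi(\gamma)-o(1)\le\Phi(\gamma_*\mathbb Ec+\varepsilon)+\varepsilon+o(1).
$$

A sufficiently small constant $\varepsilon$ gives (a).

(b) For a non-member, given $z_S$ and the list, $\langle w,yx\rangle$ is normal with mean at most $\|m_S\|$ and variance $v_S\le2$. The list has bounded length and the threshold tends to infinity. So the false positive rate is $o(1)$.

Let $w$ attain the cosine $c$, and let $F$ be the set of reported members. With probability $1-o(1)$, Claim 3 gives

$$
(c-o(1))\sqrt{nd}\le\sum_{i\in S}\langle w,y_ix_i\rangle\le n(d/n)^{1/4}+(1+o(1))\sqrt{|F|d}.
$$

The first term on the right is $o(\sqrt{nd})$. Hence $|F|/n\ge c^2-o(1)$ with probability $1-o(1)$. Part (a) and $\mathbb Ec^2\ge(\mathbb Ec)^2$ give the recall. ∎

For $n=1$ and $\gamma=\gamma_*$, part (a) is a reconstruction attack. From the labels of any optimal classifier, it produces a bounded list that contains an arbitrarily good approximation to the direction of the training input.

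## Conclusion

On tasks with small drift, membership leakage cannot be separated from accuracy. One attack, which measures nothing but accuracy on synthetic records, identifies enough of the training set to match the target. It works against every learner. On Gaussian mixtures its recall is the best that can be guaranteed, so hiding the model behind a label-only interface gains the defender nothing.

The results are averages over a prior and require the dimension to be large compared with the data set. We have run no experiments and make no claim about the drift of any real data set. We also do not know whether polynomially many queries suffice for every task with drift between $N^{-3/2}$ and $1/(N\log N)$.

## Appendix A

**Facts used.** The quantity $\|X\|_{\psi_2}=\inf\{c:\mathbb Ee^{X^2/c^2}\le2\}$ is a norm. A tail bound $\Pr[|X|>t]\le2e^{-t^2/c^2}$ implies $\|X\|_{\psi_2}\le Cc$. We also use the following.

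1. An $L$-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2L^2}$.
2. An $N\times d$ standard Gaussian matrix has operator norm above $\sqrt d+\sqrt N+t$ with probability at most $e^{-t^2/2}$.
3. If a function $F$ of independent variables satisfies $\sum_j(F-\inf_{x_j}F)^2\le v$ everywhere, then $\Pr[F>\mathbb EF+t]\le e^{-t^2/2v}$.

See Vershynin (2018) and Boucheron, Lugosi and Massart (2013); Fact 3 is Theorem 6.7 of the latter. Below, $O=[N]\setminus\{i\}$.

**Claim 1.** *A naive Bayes task has $J\le Cds^4$ and $\omega\le Cs^2(1+Ns^2\sqrt d)$.*

*Proof.* Given the label, $P_T$ is a product distribution. Adding the record $z_i=(x,y)$ affects only class $y$. It multiplies the probability of the value $v$ of feature $j$ by

$$
r_j(v,x_j)=\frac{\mathbb E[p_{y,j}(v)\,p_{y,j}(x_j)\mid z_T]}{\mathbb E[p_{y,j}(v)\mid z_T]\;\mathbb E[p_{y,j}(x_j)\mid z_T]} .
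$$

Bounding the covariance gives $|r_j-1|\le s^2/(1-s)^2\le\lambda$, where $\lambda=2s^2\le1/8$. The KL divergence is at most the $\chi^2$ divergence and adds over features. So $J\le d\lambda^2$.

Condition on $z_O$, $T$, $\varphi$ and $y$. Let $F(x)$ be the mean of $\varphi(\cdot,y)$ under the updated distribution of class $y$, and let $F_0$ be its mean before the update. The difference in (1) is at most $|F(x)-F_0|$ in absolute value. The coordinates of $x$ are conditionally independent.

Changing $x_j$ multiplies the updated density by $1+e_j(v_j)$, where $e_j$ has mean zero and $|e_j|\le3\lambda$. The functions $e_j$ for different $j$ are orthogonal. By Bessel's inequality, the squares of the resulting changes in $F$ sum to at most $9\lambda^2$, whatever replacements are chosen. Fact 3, applied to $F$ and to $-F$, gives $\|F-\mathbb EF\|_{\psi_2}\le C\lambda$.

Next, $\mathbb EF$ is the mean of $\varphi(\cdot,y)$ under the product distribution with multipliers $\mathbb E\,r_j(\cdot,x_j)$. If $x_j$ followed its law under $P_T$, this multiplier would equal 1. It actually follows its law under $P_O$. The two laws are within $N\lambda$ in $L^1$, since each added record changes the law by at most $\lambda$. So each multiplier is within $N\lambda^2$ of 1, and Pinsker's inequality gives $|\mathbb EF-F_0|\le N\lambda^2\sqrt d$. Adding the two bounds proves the claim. ∎

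**Notation for Gaussian tasks.** Let $u_i=y_ix_i$, and let $U$ be the matrix with rows $u_i$. Put $s_k=\sigma^2/(1+k\sigma^2)$. Under $P_T$ the label is uniform and independent of $yx\sim\mathcal N(m_T,v_TI)$, where

$$
m_T=s_{|T|}\sum_{i\in T}u_i,\qquad v_T=1+s_{|T|}.
$$

Consequently $V(T)=\Phi(\|m_T\|/\sqrt{v_T})$.

The columns of $U$ are independent Gaussian vectors with covariance $I+\sigma^2\mathbf 1\mathbf 1^{\top}$. Hence, for a standard Gaussian matrix $U_0$,

$$
\|U\|\le\sqrt{1+N\sigma^2}\,\|U_0\|,\qquad\Big\|\sum_{i\in T}u_i\Big\|\le\sqrt{|T|}\,\|U\|. \tag{4}
$$

**Claim 2.** *A Gaussian task with $N\le d$ and $N\sigma^2\le1$ has $J\le Cd\sigma^4$ and $\omega\le C\sigma^2(1+\sigma^2\sqrt{Nd})$.*

*Proof.* By (4) and Fact 2, the variable $\|U\|$ has $\psi_2$ norm at most $C\sqrt d$. The update rule is

$$
m_{T\cup\{i\}}=m_T+s_{|T|+1}(u_i-m_T).
$$

It moves the mean by at most $2\sigma^2\|U\|$. The variance lies in $[1,2]$ and moves by at most $\sigma^2$. The formula for the divergence between Gaussians gives $J\le Cd\sigma^4$.

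Condition on $z_O$, $T$ and $\varphi$, and write $P_{T\cup\{i\}}\varphi=F(u_i)$. Two Gaussians with a common covariance $vI$, $v\ge1$, have total variation distance at most the distance between their means. So $F$ is $\sigma^2$-Lipschitz.

The conditional law of $u_i$ is $\mathcal N(m_O,v_OI)$, and Fact 1 gives $\|F-\mathbb EF\|_{\psi_2}\le C\sigma^2$. By the tower property, $P_T\varphi$ is the mean of $F$ under $\mathcal N(m_T,v_TI)$. Coupling these two laws gives

$$
|\mathbb EF-P_T\varphi|\le\sigma^2\big(\|m_O-m_T\|+\sigma^2\sqrt d\big)\le\sigma^4\big(2\sqrt N\,\|U\|+\sqrt d\big).
$$

The triangle inequality for the $\psi_2$ norm finishes the proof. ∎

**Claim 3.** *For Gaussian tasks with $d\to\infty$, each of the following holds with probability $1-o(1)$.*

*(a) If $N\le d$ and $N\sigma^2\le1$, then $V(T)\le\Phi(C\sigma^2\sqrt{|T|d})$ for all $T$.*

*(b) In the Gaussian regime, $\|\sum_{i\in T}u_i\|\le(1+o(1))\sqrt{|T|d}$ and $V(T)\le\Phi(\gamma_*\sqrt{|T|/n})+o(1)$ for all $T$.*

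*(c) In the Gaussian regime, for a set $T$ chosen independently of the records, both bounds in (b) are asymptotic equalities, and $\|m_T\|=\gamma_*\sqrt{|T|/n}+o(1)$.*

*Proof.* Parts (a) and (b) follow from (4), Fact 2 and $s_k\le\sigma^2$. For (b), note that $N/d\to0$ and $N\sigma^2\to0$, so $\|U\|\le(1+o(1))\sqrt d$.

For (c), the vector $\sum_{i\in T}u_i$ has $d$ independent centered Gaussian coordinates of variance $|T|(1+|T|\sigma^2)$. Its norm is therefore $(1+o(1))\sqrt{|T|d}$. Finally, $s_{|T|}=(1-o(1))\sigma^2$ and $v_T\to1$. ∎
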